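# A short proof of the asymptotic normality of local polynomial regression for functional dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouanani and Bouzebda stated a joint central limit theorem for the local polynomial estimator of a regression operator and its derivatives under strong mixing. We give a short proof of this limit law. The estimator is centered at the population least squares coefficient, and one telescoping identity compares the resulting sum with a sum of independent variables. The only probabilistic tools are Davydov's inequality and Lyapunov's theorem. The published statement is false as printed: its covariance matrix must be corrected, and conditions used tacitly in its proof must be stated. We prove the corrected theorem for every degree, in greater generality than the original argument allows, and show by examples that none of the added conditions can be omitted.

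**Keywords:** functional data analysis; local polynomial estimation; strong mixing; asymptotic normality; characteristic functions

**Mathematics Subject Classification:** 60F05, 62G08, 62G20, 62R10

## 1. Introduction

For mixing processes with real covariates, the joint asymptotic normality of local polynomial estimators was obtained by Masry and Fan [13]. For functional covariates, Masry [12] treated the local constant estimator under mixing, and Zhou and Lin [18] treated the local linear estimator. Bouanani and Bouzebda [3] considered an arbitrary degree. Their main result, Theorem 3.2, is the subject of this article.

Proofs of such results usually follow one of two routes. The first cuts the sample into large and small blocks, as in [12] and recently in [16]. The second is Lindeberg's method, developed for mixing sequences by Rio [15] and applied to kernel estimators in [4, 7]. It introduces Gaussian surrogates and controls the terms of a Taylor expansion one at a time. The proof in [3] computes the variance of the design matrix and then invokes a central limit theorem of Liebscher for mixing arrays (see [11]). It tunes three auxiliary sequences along the way.

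The proof below uses no blocks, surrogates or truncation, and it quotes no limit theorem for dependent variables. It never computes the variance of a dependent sum. One lemma handles both the design matrix and the weighted residuals, and the bias is a separate deterministic calculation.

The ingredients have precedents. Comparing a characteristic function with a product through covariances is the idea of Newman [14]. The closest earlier work is that of Bardet, Doukhan, Lang and Ragache [1], whose Lemma 3 corresponds to our first telescoping step and is applied there to density estimation under weak dependence. The second step, expanding the past one observation at a time, is the device of [15] and [7]. Taking the smaller of two covariance bounds is standard [2], and centering at the population coefficient is familiar from misspecified regression [17]. Our contribution is the short complete proof obtained by combining these ideas, together with the corrected statement and the counterexamples.

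Section 2 fixes the notation. Section 3 states the result and compares it with [3]. Section 4 explains why the corrections are needed, and Section 5 concludes. Section 6 derives the theorem from one lemma, which is proved at the start of Appendix A. Appendix B states the two classical results that we use.

## 2. Local polynomial regression

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary sequence in $\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a semi-metric space.

**Definition 2.1.** The strong mixing coefficient $\alpha(l)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\geq1$, $A\in\sigma((X_i,Y_i):i\le k)$ and $B\in\sigma((X_i,Y_i):i\ge k+l)$.

Put $r(z)=\mathbb E(Y_1\mid X_1=z)$ and $\sigma^2(z)=\operatorname{Var}(Y_1\mid X_1=z)$. Fix a point $x\in\mathfrak F$, a degree $p\ge0$, a kernel $K$ and bandwidths $h=h_n$. Let $\beta$ and $\delta$ be real locating functions on $\mathfrak F\times\mathfrak F$, with $|\delta|$ the semi-metric. Their arguments appear in both orders in [3]; we fix one order and write
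$$
\beta_i=\beta(X_i,x),\qquad \delta_i=\delta(x,X_i),\qquad K_i=K(\delta_i/h),\qquad I_i=\mathbf 1_{\{|\delta_i|\le h\}},\qquad \phi=\mathbb E I_1 .
$$
We denote by $\mathbb E_h$ the conditional expectation given $I_1=1$, and by $C$ constants that do not depend on $n$. Set
$$
Z_i=\big(1,\beta_i/h,\dots,(\beta_i/h)^p\big)^\top,\qquad H=\operatorname{diag}(1,h,\dots,h^p).
$$
The estimator $\widehat c=(\widehat c_0,\dots,\widehat c_p)^\top$ minimizes $\sum_{i\le n}K_i\big(Y_i-\sum_l c_l\beta_i^l\big)^2$. It therefore solves
$$
\widehat S_nH\widehat c=\frac1{n\phi}\sum_{i=1}^nK_iZ_iY_i,\qquad\text{where}\quad \widehat S_n=\frac1{n\phi}\sum_{i=1}^nK_iZ_iZ_i^\top. \tag{2.1}
$$
With $\Psi(s)=\mathbb E(r(X_1)-r(x)\mid\beta_1=s)$, its target is
$$
c=\big(r(x),\ \Psi'(0),\ \Psi''(0)/2!,\ \dots,\ \Psi^{(p)}(0)/p!\big)^\top .
$$

## 3. Main results for the regression operator

### 3.1. Asymptotic distribution

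As in [3], the constants in the limit are built from
$$
\chi(u)=\lim_{n\to\infty}\mathbb P(\delta_1\le uh\mid I_1=1),\qquad N(m,j)=K^m(1)-\int_{-1}^1\big(u^jK^m(u)\big)'\chi(u)\,du .
$$
With $M_1=N(1,0)$ and indices $0\le j,k\le p$, let
$$
S=\Big(\frac{N(1,j+k)}{M_1}\Big)_{j,k},\qquad V=\Big(\frac{N(2,j+k)}{M_1^2}\Big)_{j,k},\qquad U=\Big(\frac{N(1,j+p+1)}{M_1}\Big)_{j}.
$$
The following assumptions are all contained in those of [3].

- **(A1)** $\mathbb P(|\delta_1|\le u)>0$ for every $u>0$, and $h\to0$, $\phi\to0$, $n\phi\to\infty$.
- **(A2)** $\alpha(l)\le Cl^{-a}$ and $\sup_{i\ne j}\mathbb E(I_iI_j)\le C\phi^{1+\epsilon}$, for some $a>0$ and $\epsilon\in(0,1]$.
- **(A3)** $r$ and $\sigma$ are continuous at $x$, and $\Psi$ has $p+1$ derivatives at $0$.
- **(A4)** $C_1|\delta(x,z)|\le|\beta(z,x)|\le C_2|\delta(x,z)|$ for all $z$, with $C_1>0$, and $\sup_{|\delta(x,z)|\le u}|\beta(z,x)-\delta(x,z)|=o(u)$ as $u\to0$.
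- **(A5)** $K$ is positive and absolutely continuous on $[-1,1]$ and vanishes elsewhere. The limit $\chi$ exists, and $S$ is invertible.

We add one condition.

- **(M)** For some $q\in(2,\infty)$, we have $\mathbb E_h|Y_1|^q=O(1)$ and $a(1-2/q)>1+1/\epsilon$.

For bounded responses, (M) reduces to $a>1+1/\epsilon$. Finally, let
$$
\Delta_n=M_1^{-1}\,\mathbb E_h\big[K_1Z_1\{r(X_1)-r(x)-\Psi(\beta_1)\}\big].
$$
This vector is zero whenever $\delta_1$ is a function of $\beta_1$, in particular when $\beta_1=\delta_1$.

**Theorem 3.1.** *Under (A1)–(A5) and (M),*
$$
\sqrt{n\phi}\,\big\{H(\widehat c-c)-b_n\big\}\xrightarrow{D}\mathcal N\big(0,\sigma^2(x)S^{-1}VS^{-1}\big),
$$
*where $b_n$ is deterministic and satisfies*
$$
b_n=\frac{h^{p+1}}{(p+1)!}\Psi^{(p+1)}(0)\,S^{-1}U+o(h^{p+1})+\big(S^{-1}+o(1)\big)\Delta_n. \tag{3.1}
$$

The corrected forms of Theorem 3.2 and Corollary 3.3 of [3] follow at once.

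**Corollary 3.2.** *Suppose in addition that*

- **(B1)** $\Delta_n=o(h^{p+1})$;
- **(B2)** $n\phi h^{2p+2}=O(1)$.

*Then*
$$
\sqrt{n\phi}\,\Big\{H(\widehat c-c)-\frac{h^{p+1}}{(p+1)!}\Psi^{(p+1)}(0)\,S^{-1}U\Big\}\xrightarrow{D}\mathcal N\big(0,\sigma^2(x)S^{-1}VS^{-1}\big). \tag{3.2}
$$
*If $n\phi h^{2p+2}\to0$, the bias term can be deleted.*

### 3.2. Comments on the conditions

Here (H1)–(H7) denote the hypotheses of [3]. Assumption (A1) follows from (H1) and (H7)(ii). Assumptions (A2)–(A5) follow from (H2)–(H5), together with the existence of $\chi$ and $S^{-1}$, which the statement in [3] presupposes. We do not use (H6), the bandwidth restrictions (H7)(i), the monotonicity of $K$, or the bound on $\mathbb E(|Y_iY_j|\mid X_i,X_j)$ in (H3)(i).

Formula (3.2) differs from the printed formula in two places. First, the factorials in $c$ are restored, in agreement with Section 2 of [3]. Second, $V$ is the full matrix, as in the real case [13], whereas [3] keeps only its diagonal.

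Conditions (M), (B1) and (B2) are not listed in [3], but the proof given there relies on them.

- Its bound on the essential supremum of the summands requires locally bounded responses. It also uses $a>3$, and its last estimate takes $\epsilon=1$. Together these are stronger than (M).
- It expands $r(X_i)$ itself, rather than $\mathbb E(r(X_i)\mid\beta_i)$, in powers of $\beta_i$. Such an expansion implies (B1).
- It discards a term $\sqrt{n\phi}\,o(h^{p+1})$, which is what (B2) permits.

The unused part of (H3)(i) can be exchanged for a weaker form of (M). The following remark is not needed for Theorem 3.1 and is proved in Appendix A.

**Remark 3.3.** If $\sup_{i\ne j}\mathbb E(|Y_iY_j|\mid X_i,X_j)\le C$, the inequality in (M) can be relaxed to $(a-1)\min(\epsilon,1-2/q)>1$. For $a>3$, local fourth moments and $a>1+1/\epsilon$ then suffice.

## 4. The need for the corrections

**Proposition 4.1.** *Each of the following occurs in a model satisfying (H1)–(H7) of [3] with $a>3$.*

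1. *Conditions (M), (B1) and (B2) hold, but (3.2) fails if $V$ is replaced by its diagonal.*
2. *The data are independent, $r\equiv0$ and $\sigma\equiv1$, but (3.2) fails.*
3. *The exponent $a>3$ is arbitrary, $a=1+1/\epsilon$, $|Y_i|=1$ and $r\equiv0$, but (3.2) fails.*
4. *Conditions (M) and (B1) hold, but (3.2) fails.*
5. *Conditions (M) and (B2) hold, but (3.2) fails.*

In items 2–5 we take $p=0$, so that (3.2) is exactly the printed assertion. Item 2 shows that conditional second moments are not enough. Item 3 shows that the threshold $a>1+1/\epsilon$ is sharp for $a>3$. Items 4 and 5 show that neither (B2) nor (B1) can be omitted. The proof is in Appendix A.

## 5. Concluding remarks

The limit law of [3], once corrected, follows from one covariance estimate and the central limit theorem for independent variables. Its stochastic part needs no bandwidth condition beyond (A1). We do not claim that the moment exponent $q$ is optimal. The uniform rates and the conditional distribution estimator studied in [3] are not treated here.

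## 6. Proof of the main result

Dependence enters only through the following lemma.

**Lemma 6.1.** *Assume (A1) and (A2), and let $q\in(2,\infty)$ satisfy $a(1-2/q)>1+1/\epsilon$. Let $W_i=w_n(X_i,Y_i)I_i$ be real variables with $\mathbb E_h|W_1|^q=O(1)$ and $\mathbb E_hW_1^2\to v$. Then*
$$
\frac1{\sqrt{n\phi}}\sum_{i=1}^n(W_i-\mathbb EW_i)\xrightarrow{D}\mathcal N(0,v).
$$

*Proof of Theorem 3.1.*

**The constants.** Let $f(u)=u^jK^m(u)$. By Fubini's theorem and dominated convergence,
$$
\mathbb E_hf(\delta_1/h)=f(1)-\int_{-1}^1f'(u)\,\mathbb P(\delta_1\le uh\mid I_1=1)\,du\longrightarrow N(m,j).
$$
In particular $M_1\geq\min_{[-1,1]}K>0$. Rescaling $K$ changes nothing in the statement, so we take $M_1=1$. By (A4), $(\beta_1-\delta_1)/h\to0$ uniformly on $\{I_1=1\}$. Hence $Z_1$ is bounded on this event, and
$$
S_n:=\mathbb E_h[K_1Z_1Z_1^\top]\to S,\qquad \mathbb E_h[K_1^2Z_1Z_1^\top]\to V,\qquad \mathbb E_h[K_1Z_1(\beta_1/h)^{p+1}]\to U. \tag{6.1}
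$$

**The limit law.** For large $n$, define
$$
\theta_n=S_n^{-1}\mathbb E_h[K_1Z_1r(X_1)],\qquad b_n=\theta_n-Hc,\qquad R_i=Y_i-Z_i^\top\theta_n .
$$
Then $\mathbb E(K_iZ_iR_i)=0$, and (2.1) becomes
$$
\widehat S_n\,\sqrt{n\phi}\,(H\widehat c-\theta_n)=\frac1{\sqrt{n\phi}}\sum_{i=1}^nK_iZ_iR_i. \tag{6.2}
$$
Since the first coordinate of $Z_1$ is $1$ and $r$ is continuous at $x$,
$$
\theta_n-(r(x),0,\dots,0)^\top=S_n^{-1}\mathbb E_h[K_1Z_1\{r(X_1)-r(x)\}]\to0 .
$$
Thus, uniformly on $\{I_1=1\}$, we have $|R_1|\le|Y_1|+C$ and
$$
\mathbb E(R_1^2\mid X_1)=\sigma^2(X_1)+\{r(X_1)-Z_1^\top\theta_n\}^2\to\sigma^2(x).
$$
For every $\lambda\in\mathbb R^{p+1}$, Lemma 6.1 therefore applies to $W_i=\lambda^\top K_iZ_iR_i$, with $v=\sigma^2(x)\lambda^\top V\lambda$. So the right side of (6.2) converges in law to $\mathcal N(0,\sigma^2(x)V)$.

The same lemma, applied to $W_i=K_i(\beta_i/h)^j$ with $v=N(2,2j)$, gives $\widehat S_n-S_n=O_{\mathbb P}((n\phi)^{-1/2})$. Hence $\widehat S_n\to S$ in probability, and the limit law follows from (6.2) by Slutsky's lemma.

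**The bias.** We first check that $\Psi(0)=0$. By (A1), (A3) and (A4), the event $\{|\beta_1|\le s\}$ has positive probability, and on it $|r(X_1)-r(x)|$ is bounded by a number that tends to $0$ with $s$. The same bound holds almost surely on this event for $|\Psi(\beta_1)|$. Continuity of $\Psi$ at $0$ gives the claim.

Taylor's formula now gives, uniformly on $\{I_1=1\}$,
$$
r(X_1)=Z_1^\top Hc+\frac{h^{p+1}\Psi^{(p+1)}(0)}{(p+1)!}\Big(\frac{\beta_1}h\Big)^{p+1}+o(h^{p+1})+\{r(X_1)-r(x)-\Psi(\beta_1)\}.
$$
Inserting this in the definition of $\theta_n$ and using (6.1) yields (3.1). $\square$

## A. Appendix

*Proof of Lemma 6.1.* Fix $t\in\mathbb R$ and put
$$
\gamma=1-2/q,\qquad \zeta_j=\exp\big(\mathrm i\,tW_j/\sqrt{n\phi}\big),\qquad \mu=\mathbb E\zeta_1,\qquad \Pi_j=\zeta_1\cdots\zeta_j,\qquad\Pi_0=1.
$$
For complex variables, write $\operatorname{Cov}(A,B)=\mathbb E(AB)-\mathbb EA\,\mathbb EB$. Since $\Pi_{j-1}=1+\sum_{k<j}\Pi_{k-1}(\zeta_k-1)$, telescoping twice gives
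$$
\mathbb E\Pi_n-\mu^n=\sum_{j=1}^n\mu^{n-j}\operatorname{Cov}(\Pi_{j-1},\zeta_j)=\sum_{1\le k<j\le n}\mu^{n-j}\operatorname{Cov}\big(\Pi_{k-1}(\zeta_k-1),\,\zeta_j-1\big). \tag{A.1}
$$
Let $A=\sqrt{n\phi}\,\Pi_{k-1}(\zeta_k-1)$ and $B=\sqrt{n\phi}\,(\zeta_j-1)$. Then $|A|\le|tW_k|$ and $|B|\le|tW_j|$. Hence $\|A\|_q\|B\|_q\le C\phi^{1-\gamma}$ and $\mathbb E|A|\,\mathbb E|B|\le C\phi^2$. Since $AB=ABI_kI_j$, Hölder's inequality and (A2) give
$$
|\operatorname{Cov}(A,B)|\le C\phi^{1-\gamma}\{\mathbb E(I_kI_j)\}^\gamma+C\phi^2\le C\phi^{1-\gamma}\phi^{(1+\epsilon)\gamma}.
$$
On the other hand, $A$ depends only on the observations up to time $k$, and $B$ only on observation $j$. So Lemma B.1 gives
$$
|\operatorname{Cov}(A,B)|\le C\phi^{1-\gamma}(j-k)^{-a\gamma}.
$$
Insert the smaller bound in (A.1), and split the sum where the two bounds agree, at the lag $\phi^{-(1+\epsilon)/a}$. Since $|\mu|\le1$ and $a\gamma>1+1/\epsilon$,
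$$
|\mathbb E\Pi_n-\mu^n|\le C\phi^{-\gamma}\sum_{l\ge1}\min(\phi^{1+\epsilon},l^{-a})^\gamma\le C\phi^{\epsilon\gamma-(1+\epsilon)/a}\longrightarrow0.
$$
Centering the $W_i$ multiplies $\mathbb E\Pi_n$ and $\mu^n$ by the same number of modulus one. It therefore suffices to prove the lemma for independent copies of $W_1$. For these, Theorem B.2 applies, because $\mathbb EW_1=O(\phi)$ and so
$$
\frac{\operatorname{Var}W_1}{\phi}\to v,\qquad \frac{n\,\mathbb E|W_1-\mathbb EW_1|^q}{(n\phi)^{q/2}}\le C(n\phi)^{1-q/2}\to0. \qquad\square
$$

This completes the proof of Theorem 3.1. The rest of this appendix concerns only the complements to it.

*Proof of Remark 3.3.* It suffices to obtain the conclusion of Lemma 6.1 when $|W_i|\le C(1+|Y_i|)I_i$, as is the case in Section 6. For $\tau\ge1$, let $W_i''=W_i\mathbf 1_{\{|Y_i|>\tau\}}$, so that $|W_i''|\le C|Y_i|I_i$. Combine the bound on $\mathbb E(|Y_iY_j|\mid X_i,X_j)$ with (A2), the inequality $\mathbb E(I_1I_{1+l})\le\phi^2+\alpha(l)$, and Lemma B.1. With $\gamma=1-2/q$, this gives
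$$
|\operatorname{Cov}(W_1'',W_{1+l}'')|\le C\min(\phi^{1+\epsilon},l^{-a})+C\min(\phi^2,\phi^{1-\gamma}l^{-a\gamma}).
$$
The sum over $l\ge1$ is $O(\phi^{1+\epsilon-(1+\epsilon)/a}+\phi^{2-(1+\gamma)/(a\gamma)})=o(\phi)$. Also $\mathbb E_h(W_1'')^2\le C\tau^{2-q}$. So the normalized sum of the $W_i''$ has variance at most $C\tau^{2-q}+o(1)$.

The variables $W_i-W_i''$ are bounded and $a>1+1/\epsilon$. Lemma 6.1, with a large exponent, therefore applies to them along any subsequence on which $\mathbb E_h(W_1-W_1'')^2$ converges. Every such limit is within $C\tau^{2-q}$ of $v$. Letting $\tau\to\infty$ finishes the proof. $\square$

*Proof of Proposition 4.1.* Take $K(u)=2-u$ on $[-1,1]$. Except in item 5, take $\mathfrak F=[-1,1]$, $x=0$ and $\beta(z,x)=\delta(x,z)=z-x$, so that $\widehat c$ is the ordinary local polynomial estimator [8]. Let $\xi_i$ be independent symmetric signs, independent of all the other random inputs.

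In every example, $\delta_1$ is symmetric and $\mathbb P(|\delta_1|\le u)$ is asymptotically proportional to $u$. Hence $\chi(u)=(1+u)/2$, and the quantity in the first part of (H6) tends to
$$
-\int_{-1}^1\frac{1-u}2\,(u^2K(u))'\,du=\frac73>0.
$$
The second part of (H6) holds because $\mathbb E(\beta_1\beta_2I_1I_2)=0$ by symmetry.

Except in item 3, the data are independent and we take $a=4$, $\epsilon=1/2$. Then (H7)(i) asks that the order of $\phi$ lie between $n^{-1/3}$ and $n^{-1/5-\eta}$ for some $\eta>0$. So (H7) holds for $h=n^{-1/3}$ and for $h=n^{-1/4}$. The remaining hypotheses are immediate or are checked below. In items 1, 2 and 4, $X_i$ is uniform on $[-1,1]$, so $\phi=h$.

**Item 1.** Take $Y_i=\xi_i$, $p=1$ and $h=n^{-1/3}$. Corollary 3.2 applies, and
$$
N(2,1)=\frac12\int_{-1}^1u(2-u)^2\,du=-\frac43\ne0 .
$$
Since $S$ is invertible, replacing $V$ by its diagonal changes the limit law.

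**Item 2.** Given $X_i=t\ne0$, let $Y_i=\pm t^{-2}$ with probability $t^4/2$ each, and $Y_i=0$ otherwise. Then $r\equiv0$, $\sigma\equiv1$ and $\mathbb E(|Y_i|\mid X_i)\le1$. With $h=n^{-1/3}$,
$$
\mathbb P(I_iY_i\ne0\text{ for some }i\le n)\le nh^5/5\to0 .
$$
So $\widehat c_0=0$ with probability tending to one, whereas (3.2) predicts a nondegenerate limit.

**Item 3.** We use long holding times, in the spirit of the examples in [6]. Let $\epsilon=1/(a-1)<1/2$ and $h=n^{-\epsilon}$, so that $nh^2\to\infty$.

Let $(T_j,L_j)_{j\in\mathbb Z}$ be independent and identically distributed, with $T_j$ uniform on $(0,1)$. Given $T_j=t$, let $L_j=\lceil t^{-\epsilon}\rceil$ with probability $t^{2\epsilon}$, and $L_j=1$ otherwise. Then $\mathbb P(L_0>k)=k^{-a-1}/(1+2\epsilon)$ for integers $k\ge1$. Let $J(i)$ be the smallest $j$ such that $i\in[j,j+L_j)$; it exists by the Borel–Cantelli lemma. With further independent signs $s_i$, set
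$$
X_i=s_iT_{J(i)},\qquad Y_i=\xi_{J(i)} .
$$
This sequence is stationary, with $r\equiv0$ and $\sigma\equiv1$.

*The hypotheses hold.* Observations up to time $0$ depend only on inputs with indices $j\le0$. Those from time $l$ onward coincide with functions of the inputs with $j\ge1$, unless $j+L_j>l$ for some $j\le0$. Hence
$$
\alpha(l)\le2\sum_{k\ge l}\mathbb P(L_0>k)=O(l^{-a}).
$$
By shift invariance, for $f\ge0$,
$$
\mathbb Ef(X_0)=\mathbb E\sum_{i:J(i)=0}f(X_i). \tag{A.2}
$$
Let $\nu=\#\{i:J(i)=0\}\le L_0$. The event $\{J(0)=0\}$ is independent of $(T_0,L_0)$ and has probability $\kappa=\prod_{k\ge1}\mathbb P(L_0\le k)>0$. On this event $\nu=L_0$. By (A.2), $|X_0|$ has density $\mathbb E(\nu\mid T_0=t)=\kappa+O(t^\epsilon)$. Thus $\phi\sim\kappa h$, and (H7) holds since $1/(a-1)>1/(2a-3)$. For $i\ne k$, separating the cases $J(i)\ne J(k)$ and $J(i)=J(k)$ gives
$$
\mathbb E(I_iI_k)\le\{\mathbb E(L_0;\,T_0\le h)\}^2+\mathbb E(L_0;\,L_0\ge2,\,T_0\le h)=O(h^{1+\epsilon}),
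$$
so (H2) holds.

*The conclusion fails.* By Lemma B.1 with $q=\infty$, $\operatorname{Var}\sum_{i\le n}K_i=O(n)=o(n^2h^2)$. So (3.2) would imply
$$
(n\mathbb EK_1^2)^{-1/2}\sum_{i=1}^nK_iY_i\xrightarrow{D}\mathcal N(0,1). \tag{A.3}
$$
Put $G_j=\sum_{i:J(i)=j}K_i\le3L_j\mathbf 1_{\{T_j\le h\}}$ and $Q=\sum_{j=1}^nG_j\xi_j$. The sum in (A.3) equals $Q$ unless some interval $[j,j+L_j)$ with $T_j\le h$ contains $1$ or $n+1$. This exception has probability $O(h)$. By (A.2) and the bound $K\ge1$ on $[-1,1]$,
$$
\frac{\mathbb EQ^2}n=\mathbb EG_0^2\ge\mathbb EK_1^2+\kappa\,\mathbb E\big(L_0(L_0-1);\,T_0\le h\big)\ge\mathbb EK_1^2+\frac{\kappa h}2 .
$$
Moreover,
$$
\mathbb EQ^4\le3\,\mathbb E\Big(\sum_{j=1}^nG_j^2\Big)^2\le C(n^2h^2+nh^{1-2\epsilon})\le Cn^2h^2 .
$$
Since $\mathbb EK_1^2$ is of exact order $h$, the variables $Q^2/(n\mathbb EK_1^2)$ are uniformly integrable and their means have lower limit greater than $1$. This contradicts (A.3).

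**Item 4.** Take $Y_i=|X_i|^{3/2}+\xi_i$ and $h=n^{-1/4}$. Then $\Psi'(0)=0$ and $\Delta_n=0$. Theorem 3.1 applies with $b_n=\frac25h^{3/2}$, so $\sqrt{n\phi}\,b_n=2/5$. The left side of (3.2) therefore has a normal limit with mean $2/5$.

**Item 5.** Let $X_i$ be uniform on $\mathfrak F=[-\frac14,\frac14]\times\{-1,1\}$, and let $x=(0,1)$. Put
$$
g(t,z)=t(1-z|t|^{1/2}),\qquad \delta(v,w)=g(w)-g(v),\qquad \beta((t,z),(t',z'))=t-t'.
$$
Let $r(t,z)=z|t|^{1/2}$, $Y_i=r(X_i)+\xi_i$ and $h=n^{-1/3}$. Then (H4) holds, $r$ is continuous at $x$, and $\Psi\equiv0$.

The ball of radius $h$ is $\{(t,z):|t|\le t_z\}$, where $t_z=h+zh^{3/2}+O(h^2)$. Hence $\phi\sim4h$ and (B2) holds. Since $g$ is odd in $t$ and $r$ is even in $t$,
$$
b_n=\mathbb E_hr(X_1)=\frac23\cdot\frac{t_1^{3/2}-t_{-1}^{3/2}}{t_1+t_{-1}}\sim h .
$$
By Theorem 3.1, the left side of (3.2) has a normal limit with mean $2$. $\square$

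## B. Appendix

**Lemma B.1** (Davydov [5]; see [10, Theorem A.5 and Corollary A.2]). *Let $2<q\le\infty$. Let $A,B\in L^q$ be real variables, measurable with respect to the observations up to time $k$ and from time $k+l$ onward, respectively. Then*
$$
|\operatorname{Cov}(A,B)|\le8\,\alpha(l)^{1-2/q}\|A\|_q\|B\|_q .
$$

Taking real and imaginary parts gives the same bound for complex variables, with constant $32$.

**Theorem B.2** (Lyapunov; see [9, Chapter 7]). *For each $n$, let $\eta_{n,1},\dots,\eta_{n,n}$ be independent, identically distributed and centered. If $n\mathbb E\eta_{n,1}^2\to v\ge0$ and $n\mathbb E|\eta_{n,1}|^q\to0$ for some $q>2$, then $\sum_i\eta_{n,i}\xrightarrow{D}\mathcal N(0,v)$.*

When $v=0$, the conclusion follows from Chebyshev's inequality.
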